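# INDIVIDUAL Q-LEARNING WITHOUT DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual Q-learner estimates the values of her actions from her own rewards alone, and plays a smooth best response to the estimates. Leslie and Collins proved that, when the estimates stay bounded, the strategies of two such learners converge almost surely to a Nash distribution in zero-sum games, and in partnership games that have countably many Nash distributions. We give a short, self-contained proof of this theorem, for the same smoothing functions and learning parameters. A linear recursion shows that each player is, up to a vanishing error, responding to an average of her opponent's past strategies. One convexity inequality for each class of games then shows that the average converges. Nothing is differentiated, and the only result used beyond elementary analysis is the convergence of $L^2$-bounded martingales.

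**Key words.** individual Q-learning, Nash distribution, smooth best response, zero-sum games, partnership games

**AMS subject classifications.** 91A26, 62L20, 68T05

## 1. Introduction.

We will give an elementary proof of the main convergence theorem for individual Q-learning, Proposition 4.2 of Leslie and Collins (2005). It says that two players who see neither the payoff matrix nor each other's actions still learn to play a Nash distribution, if their interests are exactly opposed or exactly aligned. Those authors assume throughout that the value estimates remain bounded (see the paragraph after their Lemma 3.1), and we work under the same hypothesis.

The original proof passes through two differential equations. The theory of Benaïm (1999) places the limit points of the estimates in a chain-recurrent set of the first. An attractor argument relates such sets to those of the second, the smooth best response dynamics. These are then identified using the Lyapunov functions of Hofbauer and Hopkins (2005) and a further result of Benaïm.

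Later work shortens this route. Coucheney, Gaujal, and Mertikopoulos (2015) analyze the first equation directly in potential games, and Gao and Pavel (2018) do so for Boltzmann action selection in monotone games, which include zero-sum games. Stochastic approximation is still needed to pass from the equation to an algorithm. The closest work to ours is that of Donmez and Sayin (2024), who treat polymatrix games with Boltzmann action selection and capped steps. Like Sayin et al. (2021), they adjoin a weighted average of past play to the estimates. They construct Lyapunov functions for the enlarged differential equation, and conclude by Benaïm's theory and Sard's theorem. One of their conclusions is that the estimates track the rewards against the average.

We prove such a tracking property first. It holds in every 2-player game, because the tracking error satisfies a linear recursion, and it disposes of all the randomness. What remains is a deterministic sequence of convex combinations, to which concavity of the smoothing functions applies one step at a time. We therefore need no flows, chain recurrence, Lipschitz estimates, or derivatives. Existence of a Nash distribution, and its uniqueness in the zero-sum case, come out of the argument.

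Several ingredients are borrowed. The average is a discrete counterpart of the one in Lemma 3.2 of Leslie and Collins (2005). Our function $g$ is that of Nikaidô and Isoda (1955), and $G$ and $P$ are the Lyapunov functions of Hofbauer and Hopkins (2005); see also Shamma and Arslan (2004). Convexity of such gap functions is used to study averaged best responses by Uryas'ev and Rubinstein (1994) and Hofbauer and Sorin (2006). Zhao and Zhu (2021) and Chen et al. (2024) obtain discrete-time bounds on $G$ for other algorithms, using smoothness to get rates. The expansion of $P$ follows the treatment of fictitious play by Monderer and Shapley (1996). Absorbing noise into a tail sum and counting level crossings are standard devices of stochastic approximation (Kushner and Yin (1997), Delyon, Lavielle, and Moulines (1999)).

Section 2 fixes notation. In section 3 we state the algorithm and prove the tracking property. In section 4 we treat the two classes of games and deduce the theorem (Proposition 4.3).

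## 2. Smooth best responses in games.

Player $i\in\{1,2\}$ has a finite action set $A^i$, a simplex $\Delta^i$ of mixed strategies, and an expected reward function $r^i$. We regard $\Delta=\Delta^1\times\Delta^2$ as a subset of $\mathbb R^A$, where $A$ is the disjoint union of $A^1$ and $A^2$, and write $\|\cdot\|$ for the maximum norm. The expected reward of an action is linear in the opponent's strategy, so there is a matrix $M$, with zero diagonal blocks, such that

$$Mx=\big(r^1(\cdot,x^2),\,r^2(x^1,\cdot)\big)\qquad\text{for }x\in\Delta .$$

In a *zero-sum game* $r^2=-r^1$, and so $M^{\mathsf T}=-M$. In a *partnership game* $r^2=r^1$, and so $M^{\mathsf T}=M$.

Given a temperature $\tau>0$ and smoothing functions $v^i:\Delta^i\to\mathbb R$, put $v(x)=\tau v^1(x^1)+\tau v^2(x^2)$. The *smooth best response* to values $q=(q^1,q^2)\in\mathbb R^A$ is

$$\beta(q)=\big(\beta^1(q^1),\beta^2(q^2)\big)=\operatorname*{argmax}_{y\in\Delta}\,\{y\cdot q+v(y)\}. \tag{2.1}$$

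Leslie and Collins take each $v^i$ to be smooth, strictly concave, and infinitely steep at the boundary. We use only the following consequences: $v$ is continuous and concave, and the maximizer in (2.1) is unique and has all its coordinates positive. The map $\beta$ is then continuous, since if $q_n\to q$, every limit point of $\beta(q_n)$ is a maximizer for $q$.

A *Nash distribution* is a point $x\in\Delta$ with $x=\beta(Mx)$. To measure failure of this condition, define

$$g(x,y)=(y-x)\cdot Mx+v(y)-v(x),\qquad G(x)=\max_{y\in\Delta}g(x,y)=g\big(x,\beta(Mx)\big). \tag{2.2}$$

Both functions are continuous on compact sets, hence uniformly continuous. Since $g(x,x)=0$ and the maximizer is unique, $G\ge0$, and $G(x)=0$ exactly when $x$ is a Nash distribution. In that case $g(x,y)<0$ for all $y\ne x$.

## 3. Values and averaged strategies.

The algorithm is shown in Table 1. Since $\lambda_n\to0$, we may discard finitely many plays and suppose that $\lambda_n\le1$ for all $n\ge0$.

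TABLE 1. *The learning rule.*

> At play $n$ the joint strategy is $\pi_n=\beta(Q_n)$. Player $i$ draws $a^i_n$ from $\pi^i_n$, observes her reward $R^i_n$, and sets
>
> $$Q^i_{n+1}(a)=Q^i_n(a)+\lambda_n\,\mathbb I_{\{a^i_n=a\}}\,\frac{R^i_n-Q^i_n(a)}{\pi^i_n(a)},\qquad a\in A^i. \tag{3.1}$$
>
> The parameters $\lambda_n\ge0$ are deterministic, with $\sum_n\lambda_n=\infty$ and $\sum_n\lambda_n^2<\infty$.

Given the past, the two actions are drawn independently. Given the past and both actions, $R^i_n$ has mean $r^i(a^1_n,a^2_n)$. If rewards are noisy, we make the usual assumption $\sup_n\mathbb E[(R^i_n)^2]<\infty$, which is implicit in the original appeal to stochastic approximation.

The following familiar fact will be used twice.

LEMMA 3.1. *If $u_n\ge0$ and $u_{n+1}\le(1-\lambda_n)u_n+\lambda_n\varepsilon_n$, where $\varepsilon_n\to0$, then $u_n\to0$.*

*Proof.* Fix $\delta>0$. From some index $m$ on, $u_{n+1}-\delta\le(1-\lambda_n)(u_n-\delta)$. Since $\sum\lambda_n=\infty$, we have $\prod_{n\ge m}(1-\lambda_n)=0$, and so $\limsup u_n\le\delta$. □

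Now average the strategies, using the learning parameters as weights:

$$x_0=\pi_0,\qquad x_{n+1}=(1-\lambda_n)x_n+\lambda_n\pi_n. \tag{3.2}$$

Then $x_n\in\Delta$ and $\|x_{n+1}-x_n\|\le\lambda_n\to0$. The players do not know $x_n$, but they come to act as though they did.

LEMMA 3.2. *In any 2-player game, almost surely on the event $\{\sup_n\|Q_n\|<\infty\}$, we have $Q_n-Mx_n\to0$ and*

$$\pi_n-\beta(Mx_n)\to0. \tag{3.3}$$

*Proof.* Let $\xi_n$ be the vector multiplying $\lambda_n$ in (3.1), minus its conditional mean given the past. The division by $\pi^i_n(a)$ cancels the probability of playing $a$, so this mean is $M\pi_n-Q_n$, and

$$Q_{n+1}=(1-\lambda_n)Q_n+\lambda_nM\pi_n+\lambda_n\xi_n. \tag{3.4}$$

Fix a positive integer $K$. The coordinates of $\beta$ are positive and continuous, hence bounded away from zero on $\{\|q\|\le K\}$. So there is a constant $C_K$ with $\|\xi_n\|\le C_K(1+|R^1_n|+|R^2_n|)$ whenever $\|Q_n\|\le K$. As $\sum\lambda_n^2<\infty$, the partial sums of $\sum_n\lambda_n\xi_n\mathbb I_{\{\|Q_n\|\le K\}}$ form a martingale bounded in $L^2$, and every such martingale converges almost surely (Williams (1991, section 12.1)). Applying this for each $K$ shows that $\sum_n\lambda_n\xi_n$ converges almost surely on the event in question. Its tails $t_n=\sum_{k\ge n}\lambda_k\xi_k$ then tend to $0$.

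Put $e_n=Q_n-Mx_n$. By (3.2) and (3.4), $e_{n+1}=(1-\lambda_n)e_n+\lambda_n\xi_n$, or equivalently

$$e_{n+1}+t_{n+1}=(1-\lambda_n)(e_n+t_n)+\lambda_nt_n .$$

Lemma 3.1 with $u_n=\|e_n+t_n\|$ gives $e_n\to0$. Since $\beta$ is uniformly continuous on bounded sets, (3.3) follows. □

## 4. Zero-sum and partnership games.

The next two lemmas are deterministic. In both, $(x_n)$ and $(\pi_n)$ are arbitrary sequences in $\Delta$ satisfying (3.2) and (3.3).

In a zero-sum game, the idea is to bound $G(x_{n+1})$ by applying convexity at its own maximizer.

LEMMA 4.1. *A zero-sum game has exactly one Nash distribution, and $x_n$ converges to it.*

*Proof.* As $M^{\mathsf T}=-M$, we have $g(x,y)=y\cdot Mx+v(y)-v(x)$. This is convex in $x$ and satisfies $g(x,y)=-g(y,x)$. With $y_n=\beta(Mx_{n+1})$, convexity and (3.2) give

$$G(x_{n+1})=g(x_{n+1},y_n)\le(1-\lambda_n)G(x_n)+\lambda_n\,g(\pi_n,y_n). \tag{4.1}$$

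By (3.3) and $x_{n+1}-x_n\to0$, we have $\pi_n-y_n\to0$. Since $g$ vanishes on the diagonal, $g(\pi_n,y_n)\to0$, and Lemma 3.1 yields $G(x_n)\to0$. Thus every limit point of $(x_n)$ in the compact set $\Delta$ is a Nash distribution. There cannot be two Nash distributions $x\ne y$, for then $g(x,y)$ and $g(y,x)$ would both be negative. □

In a partnership game we follow instead the smoothed common reward $P(x)=\frac12x\cdot Mx+v(x)$.

LEMMA 4.2. *In a partnership game with at most countably many Nash distributions, $x_n$ converges to a Nash distribution.*

*Proof.* Write $d_n=\pi_n-x_n$. Symmetry of $M$ and concavity of $v$ give

$$P(x_{n+1})-P(x_n)\ge\lambda_n\big\{g(x_n,\pi_n)+\tfrac12\lambda_n\,d_n\cdot Md_n\big\}=\lambda_n\{G(x_n)-\varepsilon_n\}, \tag{4.2}$$

where $\varepsilon_n\to0$ by (2.2) and (3.3).

First, $P(x_n)$ converges. If not, use countability to choose a number $c$, strictly between its lower and upper limits, that is not the value of $P$ at any Nash distribution. Then $P(x_n)\ge c>P(x_{n+1})$ for infinitely many $n$, and for these $n$ inequality (4.2) forces $G(x_n)<\varepsilon_n$. Since $x_{n+1}-x_n\to0$, a limit point $z$ of these $x_n$ has $P(z)=c$ and $G(z)=0$, contrary to the choice of $c$.

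Next, each coordinate $s_n=x_n(a)$ converges. If not, choose a number $c$, strictly between its lower and upper limits, that is not the $a$-coordinate of any Nash distribution. By compactness, for all small $\delta>0$,

$$G(x)\ge2\delta\quad\text{whenever }x\in\Delta\text{ and }|x(a)-c|\le\delta .$$

Take $\delta$ so small that $s_n$ also crosses $[c-\delta,c+\delta]$ infinitely often. Thus there are arbitrarily large $k<m$ with $s_k<c-\delta$, $s_m>c+\delta$, and $|s_n-c|\le\delta$ for $k<n<m$. Once $k$ is large, $s_{k+1}<c$ and $\varepsilon_n\le\delta$ for all $n>k$, so (4.2) gives

$$P(x_m)-P(x_{k+1})\ \ge\ \delta\sum_{k<n<m}\lambda_n\ \ge\ \delta\,(s_m-s_{k+1})\ \ge\ \delta^2 .$$

This contradicts the convergence of $P(x_n)$.

Hence $x_n$ has a limit $z$. If $G(z)>0$, then (4.2) and $\sum\lambda_n=\infty$ would give $P(x_n)\to\infty$. So $z$ is a Nash distribution. □

The theorem now follows.

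PROPOSITION 4.3 (Leslie and Collins (2005)). *Let two players use the rule (3.1) in a zero-sum game, or in a partnership game with at most countably many Nash distributions. Then, almost surely on the event that $(Q_n)$ is bounded, there is a Nash distribution $\tilde\pi$ such that $\pi_n\to\tilde\pi$ and $Q_n\to M\tilde\pi$.*

*Proof.* Fix an outcome for which the conclusions of Lemma 3.2 hold. By Lemma 4.1 or Lemma 4.2, $x_n$ converges to a Nash distribution $\tilde\pi$. Then $Q_n\to M\tilde\pi$, and so $\pi_n=\beta(Q_n)\to\beta(M\tilde\pi)=\tilde\pi$. □

The boundedness hypothesis is automatic in the variant used by Donmez and Sayin (2024), where rewards are bounded, $Q_0$ is fixed, and the factor $\lambda_n/\pi^i_n(a)$ is capped at $1$. As they observe, each update is then a convex combination, so the values obey a deterministic bound and the cap is inactive after a deterministic time. Proposition 4.3, applied from that time on, gives convergence with probability one.

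## 5. Conclusion.

The convergence of individual Q-learning rests on two separate facts. Because rewards are linear in the opponent's strategy, the values track the rewards against averaged past play in every 2-player game. When the matrix $M$ is skew-symmetric or symmetric, that average satisfies (4.1) or (4.2), and each of these inequalities comes from a single use of concavity. Neither fact requires a passage to continuous time, so the theorem holds even for smoothing functions that are not differentiable.

We have not addressed whether the uncapped values must stay bounded, nor the separate results of Leslie and Collins on player-dependent learning rates.
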